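# Slower than Least-Squares: Minimax Rates for Logistic Regression beyond the Dikin Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study logistic regression in a Hilbert space when the expected risk may have no minimizer. When it has one, self-concordance yields the same rates as for least-squares. Marteau-Ferey, Ostrovskii, Bach and Rudi suggested that this should persist as long as the bias is smaller than the radius of the Dikin ellipsoid. We show that this boundary is sharp. Under polynomial conditions on the bias, the degrees of freedom and the Dikin radius, we construct distributions beyond the boundary on which every proper estimator converges polynomially more slowly than the least-squares rate. We determine the minimax exponent, which takes two new forms, and show that regularized empirical risk minimization attains it up to logarithmic factors. For problems with a minimizer, we also show that the known sample size threshold for fast rates is optimal up to logarithmic factors.

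## 1 Introduction

A common way to analyze a smooth convex loss is to replace it by its quadratic approximation at the optimum, and then to apply the theory of ridge regression. Marteau-Ferey, Ostrovskii, Bach and Rudi [1] justified this non-asymptotically for generalized self-concordant losses, whose main example is the logistic loss, and for the estimator

$$\widehat\theta_\lambda=\arg\min_{\theta\in\mathcal H}\ \frac1n\sum_{i=1}^n\ell_{z_i}(\theta)+\frac\lambda2\|\theta\|^2 .\tag{1}$$

If the squared bias is of order $\lambda^s$ and the degrees of freedom are of order $\lambda^{-p}$, they obtain the least-squares rate

$$n^{-s/(s+p)}.\tag{2}$$

Their result covers $1<s\le2$, where the risk has a minimizer in the Hilbert space $\mathcal H$. For least-squares, (2) extends to targets outside $\mathcal H$, that is, to $s<1$. If the leverage of the inputs is at most of order $\lambda^{-\mu}$, it holds whenever $s+p>\mu$, even for unbounded targets [7, 8].

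For self-concordant losses, the leverage is the inverse square of the *Dikin radius*, which measures the region where the quadratic approximation is valid. In [1, Sec. 2], it is conjectured that the results extend to problems without a minimizer, with suitably modified definitions, when the bias is below this radius. In terms of exponents, this means $s\ge\mu$.

Our goal is to determine what happens for $s<\mu$. We show that (2) then fails for every estimator with values in $\mathcal H$, except in the boundary case $p=\mu$. Throughout the range $s+p\ge\mu$, the minimax rate is instead, up to logarithmic factors,

$$n^{-s/(s+q)},\qquad q=p+(1-p)\tau,\qquad \tau=\min\Big\{\frac{(\mu-s)_+}{1+\mu},\ \frac{\mu-p}{1+\mu-p}\Big\},\tag{3}$$

and it is attained by (1). The Dikin radius therefore limits what can be learned, whatever the regularization scheme or the method of proof.

Sec. 2 contains the assumptions and an informal statement. We then proceed in steps. In Sec. 3, a two-dimensional example shows that the sample size required in [1] is necessary. Sec. 4 gives the main lower bound, and Sec. 5 the matching upper bound. The arguments are outlined in Sec. 6 and given in full in the appendix.

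### 1.1 Related work

**Fast rates through self-concordance.** This approach goes back to Bach [2]. It was developed in finite dimension in [3], and in Hilbert spaces in [1, 4]. These works assume that a minimizer exists, and [4] names the removal of this assumption as a future direction. Without it, the generic bound for Lipschitz losses [9] gives $n^{-s/(1+s)}$. A separate line of work measures the excess risk with respect to the Bayes predictor, often after clipping [10, 11]. Here the benchmark is the infimum of the risk over $\mathcal H$, as in [1].

**Lower bounds for logistic regression.** The closest lower bound is that of Hazan, Koren and Levy [5]. On a ball of radius $D$, they show that proper learners have slow rates until $n$ is exponential in $D$. Improper learners can avoid this [6]. We borrow from [5] the idea of a nearly flat risk whose slope is hidden by label noise. That work imposes no condition on the bias, the degrees of freedom or the Dikin radius, and its obstruction disappears as $n\to\infty$. Our distributions satisfy all three conditions at every scale, and the obstruction persists for arbitrarily large $n$.

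**Tools.** The limiting conditional probability that replaces the minimizer was studied by Telgarsky, Dudík and Schapire [12]. Lemma 7 adapts the iterated covering argument of Jambulapati, Lee, Liu and Sidford [13]. Lemma 8 pairs a sup-norm bound on projected noise with an $L^1$ bound, as is done for $\ell_1$ subspace embeddings [14].

## 2 Main Assumptions and Results

Let $z=(x,y)$ have distribution $\rho$ on $\mathcal X\times\{0,1\}$, and let $\Phi$ map $\mathcal X$ to a separable Hilbert space $\mathcal H$. Write $\theta(x)=\theta\cdot\Phi(x)$, $\psi(a)=\log(1+e^a)$ and $\sigma=\psi'$. The loss, the risk and the excess risk are

$$\ell_z(\theta)=\psi(\theta(x))-y\,\theta(x),\qquad L(\theta)=\mathbb E[\ell_z(\theta)],\qquad \mathcal E(\theta)=L(\theta)-\inf_{\mathcal H}L .$$

**Assumption 1 (Data).** The observations $z_1,\dots,z_n$ are i.i.d. from $\rho$, and $\|\Phi(x)\|\le1$ almost surely.

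An *estimator* is any measurable, possibly randomized, function of the sample with values in $\mathcal H$. The quantities of [1] are evaluated at a minimizer $\theta^\star$, so we first need a substitute for it. Let $\mathrm{kl}$ be the Kullback–Leibler divergence between Bernoulli laws.

**Proposition 1.** *There is an almost surely unique $\pi^\star:\mathcal X\to[0,1]$ such that*

$$\text{(a)}\ \ \mathbb E[(y-\pi^\star(x))\Phi(x)]=0,\qquad \text{(b)}\ \ \inf_{\theta\in\mathcal H}\mathbb E\,\mathrm{kl}\big(\pi^\star(x),\sigma(\theta(x))\big)=0 .$$

*Moreover, $\mathcal E(\theta)=\mathbb E\,\mathrm{kl}(\pi^\star(x),\sigma(\theta(x)))$ for all $\theta\in\mathcal H$.*

If $\theta^\star$ exists, then $\pi^\star(x)=\sigma(\theta^\star(x))$. As in [1], we do not require that $\pi^\star(x)=\mathbb E[y\mid x]$. Set $w=\pi^\star(1-\pi^\star)$ and $\zeta=y-\pi^\star(x)$, and write $\|f\|_{\mathbf A}=\|\mathbf A^{1/2}f\|$.

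**Definition 1 (Hessian, degrees of freedom, Dikin radius, bias).** Let $\mathbf H=\mathbb E[w\,\Phi\otimes\Phi]$, $\mathbf H_\lambda=\mathbf H+\lambda I$, and

$$\mathsf{df}_\lambda=\mathbb E\big[\zeta^2\|\Phi(x)\|^2_{\mathbf H_\lambda^{-1}}\big],\qquad \frac1{\mathsf r_\lambda}=\operatorname*{ess\,sup}\|\Phi(x)\|_{\mathbf H_\lambda^{-1}},\qquad \mathsf A_\lambda=\min_{\theta\in\mathcal H}\Big\{\mathcal E(\theta)+\frac\lambda2\|\theta\|^2\Big\}.$$

When $\theta^\star$ exists, $\mathbf H$, $\mathsf{df}_\lambda$ and $\mathsf r_\lambda$ are the quantities of [1]. The role of the squared bias is played by $\mathsf A_\lambda$, the usual approximation error function [10]. A quadratic notion of bias would not suffice here, since $\mathbf H=0$ for separable problems.

**Assumption 2 (Source, capacity and radius).** There are $s\in(0,1]$, $0<p\le\mu\le1$ and $K\ge1$ such that, for all $\lambda\in(0,1]$,

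$$\mathsf A_\lambda\le K\lambda^s,\qquad \mathsf{df}_\lambda\le K\lambda^{-p},\qquad \mathsf r_\lambda^{-2}\le K\lambda^{-\mu}.$$

In the notation of [1], $s=1+2r$ and $p=1/\alpha$. The third condition appears in [1, App. F], and always holds with $\mu=1$. Taking $p\le\mu$ loses nothing, because $\mathsf{df}_\lambda\le\mathsf r_\lambda^{-2}$. When $p=\mu$, the second condition follows from the third.

By *minimax rate* we mean the smallest excess risk that an estimator can guarantee with probability $9/10$ on all problems satisfying Assumptions 1 and 2.

**Theorem 1 (Minimax rate, informal).** *Let $q$ be given by (3), and let $K$ be large enough. If $s+q\ge\mu$, or if $\mu=1$, the minimax rate is $n^{-\gamma}$ up to logarithmic factors, where*

$$\gamma=\frac{s}{\max\{s+q,\ \mu\}}.$$

*It is attained by regularized empirical risk minimization.*

Table 1 lists the regimes. For example, if $(s,p,\mu)=(\frac13,\frac14,\frac12)$, the least-squares rate is $n^{-4/7}$, the generic bound is $n^{-1/4}$, and the minimax rate is $n^{-1/2}$.

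| Regime | Exponent $\gamma$ | Lower bound |
|---|---|---|
| $s\ge\mu$, or $p=\mu$ | $\dfrac{s}{s+p}$ | Prop. 2(a) |
| $\dfrac{p}{1+\mu-p}\le s<\mu$ | $\dfrac{s(1+\mu)}{(1+s)(\mu+p)}$ | Thm. 3 |
| $s<\dfrac{p}{1+\mu-p}$ and $p<\mu$ | $\dfrac{s}{s+\mu/(1+\mu-p)}$ | Thm. 3 |
| $s+q<\mu=1$ | $s$ | Prop. 2(b) |

*Table 1: Minimax exponents. The first three rows assume $s+q\ge\mu$. All upper bounds follow from Cor. 1.*

## 3 Necessary Sample Size with a Minimizer

We begin in the setting of [1]. Suppose that $\theta^\star$ exists, that $\|\mathbf H^{-r}\theta^\star\|\le\mathsf L$ with $r\in(0,1/2]$, and that $\mathsf{df}_\lambda=O(\lambda^{-p})$. Keeping only the dependence on $\mathsf L$ and $n$, [1, Cor. 3] gives an excess risk of order $\varepsilon_{\rm LS}$ once $n$ is at least of order $N$, where

$$\varepsilon_{\rm LS}=\mathsf L^{\frac{2p}{1+2r+p}}\,n^{-\frac{1+2r}{1+2r+p}},\qquad N=\mathsf L^{(1+p)/r}.$$

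The threshold $N$ is the point at which the bound on the bias falls below the bound on the Dikin radius. Its degree in $\mathsf L$ diverges as $r\to0$, and this cannot be avoided.

**Theorem 2 (Sample size).** *Let $p\in(0,1)$ and $r\in(0,1/2]$. There are $c,K,n_0>0$, depending only on $p$ and $r$, with the following property. Let $n\ge n_0$ and $t=(N/n)^{r/(1+p)}$, and assume*

$$\log n\le t\le n^{(1-p)/(2+2p)}.$$

*There are two problems with $\mathcal H=\mathbb R^2$, satisfying Assumption 1, $\|\mathbf H^{-r}\theta^\star\|\le K\mathsf L$ and $\mathsf{df}_\lambda\le K\lambda^{-p}$ for $\lambda\le1$, such that any estimator satisfies on one of them, with probability at least $1/8$,*

$$\mathcal E(\widehat\theta)\ge c\ t^{\frac{1+2r-p}{1+2r+p}}\ \varepsilon_{\rm LS}.$$

Taking $t$ of order $\log N$ shows that $N$ can be reduced by at most a power of $\log N$, even if the estimator and the leading constant are changed. The proof is in Appendix B.

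## 4 Slower Rates beyond the Dikin Radius

In Sec. 3, the bias eventually falls below the Dikin radius. When $s<\mu$ it need not, and the exponent itself changes. The following is our main result.

**Theorem 3 (Lower bound).** *Let $0<s<\mu\le1$, $0<p<\mu$ and $s+q\ge\mu$, and set $\beta=5+3/\tau$. There are $c,K,n_0>0$, a feature map, and a family of distributions $(\rho_\omega)$ with a common input marginal, all depending only on $(s,p,\mu)$ and satisfying Assumptions 1 and 2, such that the following holds. For every $n\ge n_0$ and every estimator, there is $\omega$ such that*

$$\mathbb P_{\rho_\omega}\Big(\mathcal E(\widehat\theta)\ge c\,(n\log^\beta n)^{-s/(s+q)}\Big)\ge\frac18 .$$

*Moreover, for every sequence of estimators there is a single $\omega$ for which the limit superior of this probability, as $n\to\infty$, is at least $1/8$.*

Here $q>p$, so the gap with (2) is polynomial. The learner may know the feature map and the input distribution.

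The proof, in Appendix C, establishes the stronger capacity condition $\mathbb E\|\Phi(x)\|^2_{\mathbf H_\lambda^{-1}}\le K\lambda^{-p}$. This quantity also bounds the effective dimensions of $\mathbf H$ and of the covariance operator. Adding the usual eigenvalue conditions on these operators therefore does not restore (2).

The other rows of Table 1 follow from standard hypercube constructions, which we include in Appendix B.

**Proposition 2.** *For $K$ and $n$ large enough, the minimax rate is at least (a) $c\,n^{-s/(s+p)}$ in all cases, and (b) $c\,n^{-s}$ if $s<\mu=1$.*

## 5 Matching Rates for Regularized Empirical Risk Minimization

To match Theorem 3, we evaluate the degrees of freedom at a second scale $u\ge\lambda$, which appears only in the analysis. Let

$$\boldsymbol\Gamma_u=\mathbf H_u^{-1/2}\,\mathbb E[\zeta^2\Phi\otimes\Phi]\,\mathbf H_u^{-1/2},\qquad\text{so that}\qquad \|\boldsymbol\Gamma_u\|\le\operatorname{Tr}\boldsymbol\Gamma_u=\mathsf{df}_u .$$

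**Theorem 4 (General bound).** *There are universal constants $C_0,C_1$ with the following property. Let $n\ge8$, $\delta\in(0,1/2]$, $0<\lambda\le u\le1$ and $\iota=\log\frac n{\lambda\delta}$. Under Assumption 1, if $n\,\mathsf r_\lambda^2\ge C_0\iota^3$, then with probability at least $1-\delta$,*

$$\mathcal E(\widehat\theta_\lambda)\le C_1\Big(\mathsf A_\lambda+\frac u\lambda\,\frac{1+\mathsf{df}_u}{n}\log\frac2\delta+\frac{\iota}{n\,\mathsf r_u^2}\Big).\tag{4}$$

*The last term can be removed if $n\,\mathsf r_u^2\ge C_0\,\iota\,\|\boldsymbol\Gamma_u\|$.*

The two new exponents correspond to the two ways of choosing $u$. One can take it large enough to remove the last term, or one can balance the last two terms.

**Corollary 1 (Rates).** *Under Assumptions 1 and 2, let $\lambda=(n/\log^4n)^{-1/\max\{s+q,\mu\}}$. For $n\ge n_0$, with probability at least $1-1/n$,*

$$\mathcal E(\widehat\theta_\lambda)\le C\,(n/\log^4n)^{-\gamma},$$

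*where $C$ and $n_0$ depend only on $(s,p,\mu,K)$.*

Both results are proved in Appendix D. Two special cases, with $u=\lambda$, show what the lower bound requires.

- If $s>\mu$ and $\lambda=n^{-1/(s+p)}$, the last term of (4) can be removed for fixed $\delta$ and large $n$. We recover (2) with no factor $\log n$, as anticipated in [1].
- If $\pi^\star(x)=\mathbb E[y\mid x]$, then $\|\boldsymbol\Gamma_\lambda\|\le1$, and we recover (2) whenever $s+p>\mu$. Theorem 3 thus has to use a misspecified model, which the framework of [1] allows.

## 6 Sketch of the proof

This section is informal and explains where (3) comes from.

**A flat segment.** Suppose that a coordinate $b$ is held near a large value $t$. Two inputs with predictions $b\pm g$, probability $m$ and fair labels create a risk in $g$ that is nearly flat on $[-t,t]$, with curvature of order $m$ at both ends. A slope of order $m$ selects one end. If this slope is hidden in the label noise of inputs of probability $\nu$, its sign cannot be found before $n\approx\nu/m^2$. A wrong sign costs $mt$, whereas the quadratic approximation predicts only $\nu/(nm)\approx m$.

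**Choosing the scales.** Take $d$ copies of this segment, scaled to have Hessian eigenvalue $u$, and put $\lambda=u/t$. Saturating Assumption 2 gives

$$dmt=\lambda^s,\qquad d\nu/m=u^{-p},\qquad m=u^\mu .$$

The error $\lambda^s$ then persists until $n\approx t^{1-p}\lambda^{-s-p}$. Two constraints limit $t$. The first is $d\ge1$. The second is $d\nu t\lesssim1$, since the noisy inputs incur a loss of order $t$ while $\inf L\le\log2$. Together they give $t=\lambda^{-\tau}$.

**Holding the offset.** The main difficulty is to hold $b$ near $t$. An input with prediction $b/t$ and constant probability does so in Theorem 2, but it violates the bound on $\mathsf A_\lambda$. We use instead a ladder of inputs with predictions $b_k-2b_{k-1}$. Breaking a rung costs an amount linear in $2^k$, while the Hessian sees a quadratic cost. This gives both a small bias and enough curvature.

**Bounding the variance.** The loss is the sum of a divergence and a linear term. Chaining controls the divergence. For the linear term, we split the empirical gradient along the spectrum of $\boldsymbol\Gamma_u$. The part with small variance is absorbed by the linear growth of the divergence. The other part is controlled by $\mathbb E|\zeta\,\theta(x)|\le2L(\theta)$, which is the counterpart of the constraint $d\nu t\lesssim1$.

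## 7 Conclusion

For the logistic loss, the least-squares rates extend up to the point where the bias meets the Dikin radius, and in general no further. Regularized empirical risk minimization remains optimal beyond that point, up to logarithmic factors. We have not determined these factors, nor the minimax rate when $s+q<\mu<1$, where Corollary 1 gives only an upper bound. Our lower bounds do not apply to improper estimators.

## Organization of the Appendix

- **A.** Preliminary results (proof of Proposition 1)
- **B.** Lower bounds, simple cases (proofs of Theorem 2 and Proposition 2)
- **C.** Main lower bound (proof of Theorem 3)
- **D.** Upper bound (proofs of Theorem 4 and Corollary 1)

## A Preliminary results

### A.1 The limiting conditional probability

Let $\mathrm{Ent}$ be the binary entropy. For $\pi\in[0,1]$ and $a\in\mathbb R$,

$$\psi(a)-\pi a=\mathrm{kl}(\pi,\sigma(a))+\mathrm{Ent}(\pi).\tag{5}$$

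**Proof of Proposition 1.** If $\pi$ satisfies (a), then (5) gives $L(\theta)=\mathbb E\,\mathrm{kl}(\pi,\sigma(\theta(x)))+\mathbb E\,\mathrm{Ent}(\pi)$. Together with (b), this is the formula for $\mathcal E$. By Pinsker's inequality, $\pi$ is then the $L^2$ limit of $\sigma(\theta_j(x))$ along any minimizing sequence, which proves uniqueness.

For existence, let $\theta_\lambda$ attain $\mathsf A_\lambda$, and let $\pi_\lambda=\sigma(\theta_\lambda(x))$. Since $\nabla L(\theta_\lambda)=-\lambda\theta_\lambda$,

$$L(\theta)-L(\theta_\lambda)=\mathbb E\,\mathrm{kl}(\pi_\lambda,\sigma(\theta(x)))-\lambda\theta_\lambda\cdot(\theta-\theta_\lambda).$$

As $\lambda\to0$ we have $\mathsf A_\lambda\to0$, hence $\mathcal E(\theta_\lambda)\to0$ and $\lambda\|\theta_\lambda\|^2\to0$. Thus $\mathbb E\,\mathrm{kl}(\pi_\lambda,\sigma(\theta(x)))\to\mathcal E(\theta)$ for each $\theta$. Since $\mathcal E(\theta)$ can be arbitrarily small, Pinsker's inequality shows that $(\pi_\lambda)$ is Cauchy in $L^2$. Its limit satisfies (a) because $\mathbb E[(y-\pi_\lambda)\Phi]=\lambda\theta_\lambda\to0$, and (b) by bounded convergence. ∎

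### A.2 Bounds on the divergence

Throughout, $h(a)=\min\{a^2,|a|\}=a^2/\max\{1,|a|\}$.

**Lemma 1.** *Let $\pi\in[0,1]$, $w=\pi(1-\pi)$ and $D(a)=\mathrm{kl}(\pi,\sigma(a))$. For all $a,b\in\mathbb R$:*

1. *if $\pi=\sigma(a^\star)$, then $D(a)\ge w\,h(a-a^\star)/3$;*
2. *$w\,h(a-b)\le12\,(D(a)+D(b))$;*
3. *$(D(a)-D(b))^2\le h(a-b)\,(D(a)+D(b))$.*

**Proof.** Let $v=|a-a^\star|$. Since $|\psi'''|\le\psi''$, we have $\psi''(a)\ge we^{-v}$. Integrating twice gives $D(a)\ge w(e^{-v}-1+v)\ge w\,h(v)/3$.

Point 2 is trivial if $w=0$. Otherwise it follows from point 1 and $h(v+v')\le4(h(v)+h(v'))$.

For point 3, note that $D'=\sigma-\pi$. Hence $|D(a)-D(b)|$ is at most $|a-b|$, and it is also at most $D(a)+D(b)$. This settles the case $|a-b|\ge1$. Pinsker's inequality gives $(D')^2\le D$, and convexity gives $|D(a)-D(b)|\le|a-b|\max\{|D'(a)|,|D'(b)|\}$. This settles the other case. ∎

### A.3 Conventions for the lower bounds

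We describe a problem by a countable list of *atoms*. Each atom has a linear form on $\mathcal H$ (its feature vector), a weight, and a label probability $\mathbb P(y=1\mid x)$. We also assign to it a *target* $a^\star$. Its *residual* is its label probability minus $\sigma(a^\star)$. Condition (a) of Proposition 1 for $\pi^\star=\sigma(a^\star)$ then reads

$$\sum_{\rm atoms}\text{weight}\times\text{residual}\times\text{form}=0.\tag{6}$$

We allow forms of norm at most $3$ and a total weight $Z\in[1,C]$. Dividing the forms by $3$ and the weights by $Z$ gives a problem satisfying Assumption 1. This replaces $\mathsf A_\lambda$, $\mathsf{df}_\lambda$ and $\mathsf r_\lambda^{-2}$ by

$$\mathsf A_{9Z\lambda}/Z\le9\mathsf A_\lambda,\qquad \mathsf{df}_{9Z\lambda}\le\mathsf{df}_\lambda,\qquad Z\,\mathsf r^{-2}_{9Z\lambda}\le Z\,\mathsf r_\lambda^{-2}.$$

After rescaling $\theta$, it changes excess risks, divergences and source norms by bounded factors. We therefore compute without normalizing. In Appendices B and C, the constants $c,C>0$ depend only on the exponents.

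We use Assouad's method in the following form.

**Lemma 2.** *Let $\omega$ be a countable family of independent uniform signs, and let the sample have law $\rho_\omega^{\otimes n}$. Suppose that flipping any one of $\omega_1,\dots,\omega_d$ changes this law by at most $1/2$ in total variation. For real statistics $\widehat g_1,\dots,\widehat g_d$, let $W$ be the fraction of indices $j$ with $\omega_j\widehat g_j\le0$. Then $\mathbb P(W\ge1/8)\ge1/8$.*

**Proof.** Given the other signs, a test of $\omega_j$ errs with probability at least $(1-1/2)/2$. Hence $1/4\le\mathbb EW\le1/8+\mathbb P(W\ge1/8)$. ∎

By Pinsker's inequality, the hypothesis holds if each flip has Kullback–Leibler divergence at most $1/(2n)$ for one observation.

## B Lower bounds, simple cases

**Proof of Theorem 2.** Let $m=n^{-1/(1+p)}$ and $\nu=C_2m^{1-p}$, with $C_2$ a large constant. Then $t=\mathsf Lm^r$ and $t^{-2}\ge m$, and $t\nu\to0$ uniformly as $n\to\infty$.

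**1) Construction.** Write $\theta=(b,g)$. For $\omega=\pm1$, the targets are the values of the forms at $\theta^\star=(t,\omega t)$. There are five atoms:

- the forms $b\pm g$, with weight $m$ and label probability $1/2$;
- the forms $2b\pm g$, with weight $\nu$ and label probability $1/2\pm\omega\eta$;
- the form $b/t$, with weight $1$ and label probability $\sigma(1)+tF$.

Here

$$2\eta=\frac m\nu\big(\sigma(2t)-\tfrac12\big)+\sigma(3t)-\sigma(t),\qquad F=m\big(\sigma(2t)-\tfrac12\big)+2\nu\big(\sigma(3t)+\sigma(t)-1\big).$$

Since $e^{-t}\le1/n\le m$, for large $n$ we have $0\le\eta\le m/\nu\le1/4$ and $0\le tF\le3t\nu\le1/4$. The label probabilities are thus valid. The first four atoms contribute $-Fb$ to (6), and the last contributes $Fb$. So $\theta^\star$ is the minimizer.

**2) Assumptions.** The atoms with targets $0$ and $1$ give

$$\|\theta\|_{\mathbf H}^2\ge c\,\big(b^2/t^2+m(b-\omega g)^2\big)\ge c'm\|\theta\|^2 .$$

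Hence $\|\mathbf H^{-r}\theta^\star\|\le Ctm^{-r}=C\mathsf L$, and $\mathsf{df}_\lambda\le C+C\nu/(m+\lambda)\le C\lambda^{-p}$ for $\lambda\le1$.

**3) Risk.** Suppose $\omega g\le0$. If $b<t/2$, Lemma 1 applied to the atom $b/t$ gives $\mathcal E(\theta)\ge c\ge cmt$. Otherwise $b-\omega g\ge t/2$, and that atom gives $\mathcal E(\theta)\ge cmt$.

The divergence between the two distributions is at most a universal multiple of $\nu\eta^2\le m^2/\nu=1/(C_2n)$. Lemma 2 therefore applies with $d=1$. Finally, $\varepsilon_{\rm LS}=m\,t^{2p/(1+2r+p)}$, so $mt$ is the quantity in the statement. ∎

**Proof of Proposition 2.** In both cases $\mathcal H=\mathbb R^d$ with basis $(e_j)$. Any remaining probability is put on $\Phi=0$, with a fair label.

(a) Let $\lambda=n^{-1/(s+p)}$ and $d=\lfloor\lambda^{-p}\rfloor$. Atom $j$ has probability $\lambda^p$, feature $\lambda^{(1-p)/2}e_j$ and label probability $\sigma(c_0\omega_j\lambda^{s/2})$, with $c_0$ small. Then $c\lambda I\preceq\mathbf H\preceq\lambda I$. For $v\le1$, both $\mathsf{df}_v$ and $\mathsf r_v^{-2}$ are at most $C\lambda^{-p}\min\{1,\lambda/v\}\le Cv^{-p}$. Comparing with $0$ and $\theta^\star$ gives $\mathsf A_v\le C\min\{\lambda^s,v\lambda^{s-1}\}\le Cv^s$. A flip has divergence at most $Cc_0^2/n$, and a wrong sign costs at least $c\lambda^{p+s}$. Lemma 2 gives the lower bound $c\lambda^s$.

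(b) Let $d=\lfloor n^{1-s}\rfloor$. Atom $j$ has probability $1/(2n)$, feature $e_j$ and deterministic label $(1+\omega_j)/2$. Then $\mathbf H=0$, $\mathsf{df}_v=0$ and $\mathsf r_v^{-2}=1/v$. Let $a=\max\{0,\log\frac1{nv}\}$. Taking $\theta=a\omega$ gives

$$\mathsf A_v\le d\,(e^{-a}/n+va^2)\le C(d/n)(nv)^s\le Cv^s .$$

A flip changes the law of the sample by at most $1/2$ in total variation, and a wrong sign costs at least $(\log2)/(2n)$. Lemma 2 gives the lower bound $cn^{-s}$. ∎

## C Main lower bound

### C.1 Constants

Under the hypotheses of Theorem 3, $0<\tau<1/2$ and $s,p<1$. For $k\ge0$, set

$$t_k=2^k,\qquad \lambda_k=\big((k+1)^\beta t_k\big)^{-1/\tau},\qquad \varepsilon_k=\lambda_k^s,\qquad u_k=t_k\lambda_k,$$

$$M_k=\frac{\varepsilon_k}{t_k},\qquad m_k=u_k^\mu,\qquad d_k=\Big\lfloor\frac{M_k}{m_k}\Big\rfloor,\qquad \nu_k=\frac{m_ku_k^{-p}}{d_k},\qquad \Lambda_k=4t_kd_k\nu_k .$$

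We have $\lambda_0=u_0=1$. The ratios $\lambda_{k+1}/\lambda_k$ and $u_{k+1}/u_k$ lie in $[c,1/2]$, and $\lambda_k\le\min\{\varepsilon_k,m_k\}$.

Since $t_k\lambda_k^\tau=(k+1)^{-\beta}$, the two bounds on $\tau$ in (3) give, respectively,

$$M_k/m_k=\lambda_k^{s-\mu}t_k^{-1-\mu}\ge(t_k\lambda_k^\tau)^{-1-\mu}\ge k+1,\tag{7}$$

$$\Lambda_k=4t_k^{1+\mu-p}\lambda_k^{\mu-p}\le4(t_k\lambda_k^\tau)^{1+\mu-p}\le4(k+1)^{-\beta}.\tag{8}$$

In particular, $d_k\ge1$ and $M_k/2\le d_km_k\le M_k$. Moreover,

$$m_k^2/\nu_k\le M_ku_k^p=\lambda_k^{s+p}t_k^{p-1}\le(k+1)^\beta\lambda_k^{s+q}.\tag{9}$$

Dividing by $m_k$ and using $s+q\ge\mu$ gives $m_k/\nu_k\le(k+1)^\beta t_k^{-\mu}\to0$.

For $k\ge1$, let $i(k)$ be the least integer $i\ge0$ with $2^i\ge k^2$, and let $o_k=t_{i(k)}\in[k^2,2k^2]$. For large $k$ we have $\lambda_{i(k)}\ge k^{-3/\tau}$. By (8) and the choice of $\beta$, we can fix $k_0\ge8$ such that, for all $k\ge k_0$,

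$$i(k)<k,\qquad o_k\Lambda_k\le k^{-2}\lambda_{i(k)},\qquad o_ke^{-o_k}\le\lambda_k,\qquad 4m_k\le\nu_k\le1 .\tag{10}$$

Consequently, for every $l\ge0$,

$$\sum_{k\ge k_0:\ i(k)\ge l}o_k\Lambda_k\le\varepsilon_l/4 .\tag{11}$$

### C.2 Construction

Let $\mathcal H$ be the space of sequences $\theta=\big((b_k)_{k\ge0},(g_{kj})_{k\ge k_0,\,1\le j\le d_k}\big)$ with finite norm

$$\|\theta\|^2=\sum_k\frac{M_k}{u_k}b_k^2+\sum_{k,j}\frac{m_k}{u_k}g_{kj}^2 .$$

Each coordinate of level $k$ is a linear form of squared norm at most $u_k/m_k\le1$.

Given signs $\omega=(\omega_{kj})$, the targets are the values of the forms at the sequence

$$b_k=t_k,\qquad g_{kj}=\omega_{kj}t_k,$$

which is not in $\mathcal H$. The atoms are listed below, for $l\ge0$, $k\ge k_0$, $j\le d_k$ and $\varsigma=\pm1$, with $b_{-1}=0$.

| Atom | Form | Weight | Target |
|---|---|---|---|
| rung | $R_l=b_l-2b_{l-1}$ | $M_l$ | $\mathbf 1_{l=0}$ |
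| hinge | $b_k+\varsigma g_{kj}$ | $m_k$ | $(1+\varsigma\omega_{kj})t_k$ |
| probe | $b_{i(k)}+b_k+\varsigma g_{kj}$ | $\nu_k$ | $o_k+(1+\varsigma\omega_{kj})t_k$ |
| lever | $b_{i(k)}-b_k/t_k$ | $\Lambda_k$ | $o_k-1$ |

All forms have norm at most $3$. The hinges of level $k$ have total weight at most $2M_k$. Its probes and lever have total weight at most $2\Lambda_k$. The total weight is therefore finite, and at least $M_0=1$.

The hinges create the flat segments, and the probes hide their slopes. The probes also exert a pull on $b_k$. The lever transfers this pull to the much lower level $i(k)$, where the rungs are heavy enough to absorb it.

**Lemma 3 (Labels).** *There are label probabilities such that (6) holds for every $\omega$. The probe $(k,j,\varsigma)$ has label probability $1/2+\varsigma\omega_{kj}\eta_k$, with $0\le\eta_k\le m_k/\nu_k\le1/4$. The other label probabilities do not depend on $\omega$.*

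**Proof.** Give the hinges label probability $1/2$, and set

$$2\eta_k=\frac{m_k}{\nu_k}\big(\sigma(2t_k)-\tfrac12\big)+\sigma(o_k+2t_k)-\sigma(o_k).$$

The bound on $\eta_k$ follows from $e^{-o_k}\le\lambda_k\le m_k\le m_k/\nu_k$. The coefficient of $g_{kj}$ in (6) is

$$\omega_{kj}\Big[-m_k\big(\sigma(2t_k)-\tfrac12\big)+\nu_k\big(2\eta_k-\sigma(o_k+2t_k)+\sigma(o_k)\big)\Big]=0 .$$

The hinges and probes of level $k$ thus contribute $-F_k'\,b_{i(k)}-F_k\,b_k$, where

$$F_k'=d_k\nu_k\big(\sigma(o_k+2t_k)+\sigma(o_k)-1\big),\qquad F_k=F_k'+d_km_k\big(\sigma(2t_k)-\tfrac12\big).$$

These numbers do not depend on $\omega$, and $0\le F_k'\le F_k\le\Lambda_k/(2t_k)$.

Give the lever the residual $-t_kF_k/\Lambda_k\in[-1/2,0]$. This is admissible because its target is positive. The total contribution of level $k$ becomes $-T_k\,b_{i(k)}$, with $T_k=F_k'+t_kF_k\in[0,\Lambda_k]$.

Finally, $b_i=\sum_{l\le i}(t_i/t_l)R_l$ and $M_lt_l=\varepsilon_l$. These contributions are therefore cancelled by giving rung $l$ the residual

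$$\varepsilon_l^{-1}\sum_{k\ge k_0:\ i(k)\ge l}o_kT_k .$$

By (11), it lies in $[0,1/4]$, which is admissible since $\sigma(1)<3/4$. All the sums converge absolutely. ∎

### C.3 Checking the assumptions

**Lemma 4 (Bias).** *At each atom, $\pi^\star=\sigma(\text{target})$. Moreover, $\mathsf A_\lambda\le C\lambda^s$ for $\lambda\le1$.*

**Proof.** Let $\theta^J\in\mathcal H$ agree with the target sequence on the levels $k\le J$ and vanish on the others. Since $s<1$,

$$\|\theta^J\|^2\le2\sum_{k\le J}\frac{M_kt_k^2}{u_k}=2\sum_{k\le J}\lambda_k^{s-1}\le C\lambda_J^{s-1}.$$

We bound the weighted sum of $\mathrm{kl}(\sigma(\text{target}),\sigma(\text{value at }\theta^J))$. Atoms of level at most $J$ contribute nothing. The others fall into four groups.

- Among the rungs, only $R_{J+1}$ misses its target. It contributes at most $M_{J+1}t_{J+1}=\varepsilon_{J+1}$.
- Hinges of level $k>J$ have value $0$, hence divergence at most $\log2$. They contribute at most $2M_k\le2\varepsilon_k$.
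- Probes and levers with $i(k)\le J<k$ have value $o_k$ and target at least $o_k-1$. By (5) and (10), their divergence is at most $e^{-o_k}+o_ke^{1-o_k}\le4\lambda_k$. Level $k$ contributes at most $C\varepsilon_k$.
- Probes and levers with $i(k)>J$ have value $0$. By (11), they contribute at most $\varepsilon_{J+1}$ in total.

The sum is at most $C\varepsilon_{J+1}$, which tends to zero. With Lemma 3, Proposition 1 identifies $\pi^\star$ and gives $\mathcal E(\theta^J)\le C\varepsilon_{J+1}$. For $\lambda_{J+1}<\lambda\le\lambda_J$, we obtain

$$\mathsf A_\lambda\le C\lambda_{J+1}^s+C\lambda\lambda_J^{s-1}\le C\lambda^s .\qquad∎$$

**Lemma 5 (Radius and degrees of freedom).** *For $v\le1$, we have $\mathsf r_v^{-2}\le Cv^{-\mu}$ and $\mathsf{df}_v\le\mathbb E\|\Phi(x)\|_{\mathbf H_v^{-1}}^2\le Cv^{-p}$.*

**Proof. 1) The ladder.** Keeping only the rungs and the hinges with target $0$ gives

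$$\sum_lM_lR_l^2+\sum_{k,j}m_k(b_k-\omega_{kj}g_{kj})^2\le C\|\theta\|_{\mathbf H}^2 .\tag{12}$$

Let $Q_l=M_lt_l^2=2^{l(1-s/\tau)}(l+1)^{-\beta s/\tau}$. There are two cases.

- If $s\ge\tau$, then $(Q_l)$ is nonincreasing. We use $b_k/t_k=\sum_{l\le k}R_l/t_l$ and $\sum_{l\le k}Q_l^{-1}\le(k+1)/Q_k$.
- If $s<\tau$, then $\sum_{l>k}Q_l^{-1}\le C/Q_k$. We use $b_k/t_k=-\sum_{l>k}R_l/t_l$, which holds because $|b_l|\le\|\theta\|$ implies $b_l/t_l\to0$.

In both cases, the Cauchy–Schwarz inequality, (12) and (7) give

$$b_k^2\le C(k+1)\|\theta\|_{\mathbf H}^2/M_k\le C\|\theta\|_{\mathbf H}^2/m_k .$$

By (12), the last bound also holds for $g_{kj}^2$.

**2) The radius.** For a linear form $f$, write

$$|f|_v^2=\|f\|^2_{\mathbf H_v^{-1}}=\sup_{\theta\ne0}\frac{f(\theta)^2}{\|\theta\|_{\mathbf H}^2+v\|\theta\|^2}.$$

Step 1 and the bound $u_k/m_k$ on the squared norms of the coordinates yield

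$$|b_k|_v^2,\ |g_{kj}|_v^2\le\frac C{m_k}\min\{1,u_k/v\}\le Cv^{-\mu}.\tag{13}$$

Each atom combines at most three coordinates with bounded coefficients. Hence $\mathsf r_v^{-2}\le Cv^{-\mu}$.

**3) The degrees of freedom.** We sum $\text{weight}\times|\text{form}|_v^2$ over the atoms. Recall that $m_k\le\nu_k$, $\Lambda_k/t_k^2\le4d_k\nu_k$ and $d_k\nu_k/m_k=u_k^{-p}$. By (13), the hinges, probes and lever of level $k$ contribute at most

$$Cu_k^{-p}\min\{1,u_k/v\}+C\Lambda_k/m_{i(k)} .$$

The last term is at most $Ck^{-2}$ by (10).

Rung $l$ contributes at most $C$ by (12). It also contributes at most $Cu_l/v$, since its form has squared norm at most $Cu_l/M_l$.

As $(u_k)$ decreases geometrically and $0<p<1$, the total is at most

$$C+C\sum_{k\ge0}u_k^{-p}\min\{1,u_k/v\}\le Cv^{-p}.\qquad∎$$

### C.4 Final result

**Proof of Theorem 3.** Lemmas 4 and 5 give Assumption 2, uniformly in $\omega$.

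**1) Cost of wrong signs.** Fix $k\ge k_0$ and $\theta\in\mathcal H$. Let $W$ be the fraction of $j\le d_k$ with $\omega_{kj}g_{kj}\le0$, and let $\bar R_l=R_l-\mathbf 1_{l=0}$. By Lemma 1,

$$C\,\mathcal E(\theta)\ge\sum_{l\le k}M_l\,h(\bar R_l)+\sum_jm_k\,h(b_k-\omega_{kj}g_{kj}).$$

If $b_k\ge t_k/2$, the second sum is at least $Wd_km_kt_k/2\ge W\varepsilon_k/4$.

Otherwise, $\sum_{l\le k}|\bar R_l|/t_l\ge|b_k/t_k-1|>1/2$. The indices with $|\bar R_l|\le1/8$ account for at most $1/4$ of this sum. For the other indices,

$$M_l\,h(\bar R_l)\ge\frac{\varepsilon_l|\bar R_l|}{8t_l}\ge\frac{\varepsilon_k|\bar R_l|}{8t_l},$$

so the first sum is at least $\varepsilon_k/32$. In both cases, $\mathcal E(\theta)\ge c\,W\varepsilon_k$.

**2) Testing.** Flipping $\omega_{kj}$ changes only the labels of two probes. By Lemma 3 and (9), its divergence is at most

$$C\nu_k\eta_k^2\le C(k+1)^\beta\lambda_k^{s+q}.$$

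Let $k$ be the least level, not below $k_0$, for which the right-hand side is at most $1/(2n)$. For large $n$ we have $k_0<k\le C\log n$. Minimality and $\lambda_k\ge c\lambda_{k-1}$ give

$$\varepsilon_k\ge c\,(n\log^\beta n)^{-s/(s+q)}.$$

Let $f_n(\omega)$ be the probability in the statement. Step 1 and Lemma 2 show that $\mathbb E_\omega f_n(\omega)\ge1/8$ for uniform signs, which proves the first claim. The family does not depend on $n$, so the reverse Fatou lemma gives $\mathbb E_\omega\limsup_nf_n(\omega)\ge1/8$. This proves the second claim. ∎

## D Upper bound

Until Sec. D.4, $C$ denotes a universal constant that does not depend on $C_0$, and $C_0\ge1$. We write $P$ and $P_n$ for the population and empirical means. We use four standard results.

- **Dual Sudakov inequality** [15, (3.15)]. Let $|\cdot|$ be a seminorm on a Euclidean space, and let $G$ be a standard Gaussian vector. A subset of a Euclidean ball of radius $\varrho$ that is $t$-separated for $|\cdot|$ has log-cardinality at most $C(\varrho\,\mathbb E|G|/t)^2$.
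- **Symmetrization and truncated entropy integral** [15, 16]. Let $Z=\sup_{f\in\mathcal F}|(P_n-P)f|$. If $\mathcal F$ has radius at most $R$ and covering numbers $\mathcal N(\cdot)$ in $L^2(P_n)$, then
$$\mathbb EZ\le C\,\mathbb E\inf_{0<a\le R}\Big\{a+n^{-1/2}\int_a^R\sqrt{\log2\mathcal N(t)}\,dt\Big\}.$$
- **Talagrand's inequality** [17, Ch. 12]. If $|f|\le b$ and $Pf^2\le v$ on $\mathcal F$, then $Z\le2\mathbb EZ+C\sqrt{vt/n}+Cbt/n$ with probability at least $1-e^{-t}$.
- **Bernstein's inequality in Hilbert spaces** [18, Thm. 3.3.4]. Consider $n$ i.i.d. centered vectors with norm at most $b$ and second moment at most $v$. Their mean has norm at most $C\sqrt{vt/n}+Cbt/n$ with probability at least $1-2e^{-t}$.

### D.1 Analytic decomposition

Let $\theta_\lambda$ attain $\mathsf A_\lambda$, and let $D_\theta(x)=\mathrm{kl}(\pi^\star(x),\sigma(\theta(x)))$. For $\varepsilon>0$ with $\varepsilon\ge2\mathsf A_\lambda$, set

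$$\Theta=\Big\{\theta:\ \mathcal E(\theta)+\frac\lambda2\|\theta\|^2\le\varepsilon\Big\},\qquad \xi=P_n[\zeta\Phi],$$

$$Z_1=\sup_{\theta\in\Theta}|(P_n-P)(D_\theta-D_{\theta_\lambda})|,\qquad Z_2=\sup_{\theta\in\Theta}|\xi\cdot(\theta-\theta_\lambda)| .$$

**Lemma 6.** *If $Z_1+Z_2<\varepsilon/2$, then $\widehat\theta_\lambda\in\Theta$. Moreover, every $\Delta\in\Theta-\Theta$ satisfies*

$$\mathbb E[w\,h(\Delta(x))]\le24\varepsilon,\qquad \lambda\|\Delta\|^2\le8\varepsilon,\qquad \mathbb E|\zeta\Delta(x)|\le4(1+\varepsilon).\tag{14}$$

**Proof.** By (5), $\ell_z(\theta)=D_\theta(x)-\zeta\theta(x)+\mathrm{Ent}(\pi^\star(x))$. Also, $P[\zeta\Phi]=0$.

If $\widehat\theta_\lambda\notin\Theta$, some $\theta$ on the segment $[\theta_\lambda,\widehat\theta_\lambda]$ satisfies $\mathcal E(\theta)+\lambda\|\theta\|^2/2=\varepsilon$. By convexity, the objective in (1) is no larger at $\theta$ than at $\theta_\lambda$. Hence

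$$Z_1+Z_2\ge(P-P_n)\big(\ell(\theta)-\ell(\theta_\lambda)\big)\ge\varepsilon-\mathsf A_\lambda\ge\varepsilon/2 .$$

The first bound in (14) follows from point 2 of Lemma 1, and the second from the definition of $\Theta$. For the third, $\zeta\theta(x)$ is the difference between $\psi(\theta(x))-\pi^\star\theta(x)$ and $\ell_z(\theta)$. Both are nonnegative with mean $L(\theta)$, and $L(\theta)\le\log2+\varepsilon$ on $\Theta$. ∎

### D.2 Concentration lemmas

Both lemmas assume the hypotheses of Theorem 4.

**Lemma 7 (Divergence term).** *With probability at least $1-\delta/4$,*

$$Z_1\le\frac{C\varepsilon}{\sqrt{C_0}}+\frac{C\log(2/\delta)}n .$$

**Proof.** Let $V=\varepsilon/\mathsf r_\lambda^2$, so that $V\iota^3/n\le\varepsilon/C_0$. Define the seminorm

$$|\Delta|_n=\max\Big\{\max_{i\le n}|\Delta(x_i)|,\ \|\Delta(\cdot)\|_{L^{\log n}(\rho)}\Big\}.$$

Almost surely, $|\Delta|_n\le B(\Delta):=\|\Delta\|_{\mathbf H_\lambda}/\mathsf r_\lambda$ for all $\Delta$.

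**1) Comparison of norms.** Let $\Delta\in\Theta-\Theta$ and $t=\max\{1,|\Delta|_n\}$. Where $|\Delta(x)|\le et$, we have $\Delta(x)^2\le et\,h(\Delta(x))$. The remaining set has probability at most $1/n$, by Markov's inequality. With (14), this gives

$$\|\Delta\|^2_{\mathbf H_\lambda}\le24et\varepsilon+8\varepsilon+\frac{\|\Delta\|^2_{\mathbf H_\lambda}}{4n\mathsf r_\lambda^2}.$$

Since $n\mathsf r_\lambda^2\ge1$, we obtain

$$\|\Delta\|^2_{\mathbf H_\lambda}\le C\varepsilon\max\{1,|\Delta|_n\},\qquad\text{and hence}\qquad h(B(\Delta))\le CV .\tag{15}$$

**2) Iterated covering.** On a finite-dimensional subspace with norm $\|\cdot\|_{\mathbf H_\lambda}$, a standard Gaussian vector satisfies $\operatorname{Var}G(x)\le\mathsf r_\lambda^{-2}$. Thus $\mathbb E|G|_n\le C\sqrt{\log n}/\mathsf r_\lambda$. This does not depend on the subspace, so the dual Sudakov bound applies to all finite separated sets in $\mathcal H$.

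By (15), a subset of $\Theta$ of $|\cdot|_n$-diameter at most $2t$ lies in an $\mathbf H_\lambda$-ball of squared radius $C\varepsilon\max\{1,t\}$. It can therefore be split into at most $\exp(CV\log n/h(t))$ pieces of diameter at most $t$.

Apply this successively at the scales $2^jt$, starting above the diameter of $\Theta$. Since $\sum_{j\ge0}1/h(2^jt)\le2/h(t)$, the whole of $\Theta$ splits into at most $\exp(CV\log n/h(t))$ pieces of diameter at most $t$.

**3) Chaining.** Let $T=\sup_\Theta P_nD_\theta$. By point 3 of Lemma 1,

$$P_n(D_\theta-D_{\theta'})^2\le2T\,h(|\theta-\theta'|_n).$$

The class $\{D_\theta-D_{\theta_\lambda}:\theta\in\Theta\}$ thus has radius at most $C\sqrt{TV}$, and $\log\mathcal N(a)\le CTV(\log n)/a^2$. Moreover, $T\le Z_1+\varepsilon+P_nD_{\theta_\lambda}$, so $\mathbb ET\le\mathbb EZ_1+2\varepsilon$. Truncating the entropy integral at $\sqrt{TV/n}$ gives

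$$\mathbb EZ_1\le C\sqrt{\frac{V\log^3n}{n}\,\mathbb ET}\le C\sqrt{\frac{\varepsilon\,(\mathbb EZ_1+2\varepsilon)}{C_0}} .$$

Since $Z_1$ is bounded, it follows that $\mathbb EZ_1\le C\varepsilon/\sqrt{C_0}$.

**4) Deviations.** The divergence is $1$-Lipschitz in the prediction. By (15), $|D_\theta-D_{\theta_\lambda}|\le1+CV$ almost surely. By (15) and Lemma 1, $P(D_\theta-D_{\theta_\lambda})^2\le CV\varepsilon$. Talagrand's inequality concludes. ∎

**Lemma 8 (Linear term).** *With probability at least $1-\delta/2$,*

$$Z_2\le\frac{C\varepsilon}{\sqrt{C_0}}+C\sqrt{\varepsilon\,\frac u\lambda\,\frac{1+\mathsf{df}_u}n\log\frac2\delta}+\frac{C\sqrt{C_0}\,\iota}{n\,\mathsf r_u^2}.$$

*The last term can be removed if $n\,\mathsf r_u^2\ge C_0\iota\|\boldsymbol\Gamma_u\|$.*

**Proof.** Write $\mathsf r=\mathsf r_u\ge\mathsf r_\lambda$, $\boldsymbol\Gamma=\boldsymbol\Gamma_u$, $\phi=\mathbf H_u^{-1/2}\Phi$ and $\tilde\xi=P_n[\zeta\phi]$. By Bernstein's inequality, with probability at least $1-\delta/4$,

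$$S^2:=\|\tilde\xi\|^2\le C\,\frac{1+\mathsf{df}_u}{n}\log\frac2\delta .\tag{16}$$

**1) Splitting the gradient.** Let $\kappa=n\mathsf r^2/(C_0\iota)$. Let $\Pi$ be the spectral projector of $\boldsymbol\Gamma$ on the eigenvalues larger than $\kappa$. Define

$$\chi=\mathbf H_u^{-1/2}(I-\Pi)\tilde\xi,\qquad f_1(x)=\chi\cdot\Phi(x),\qquad f_2(x)=\phi(x)\cdot\boldsymbol\Gamma^{-1}\Pi\tilde\xi,$$

where $\boldsymbol\Gamma$ is inverted on the range of $\Pi$. Then $\|\chi\|_{\mathbf H_u}\le S$ and $\xi=\mathbf H_u\chi+\mathbf H_u^{1/2}\Pi\tilde\xi$. With the sample held fixed, this gives

$$\xi\cdot\Delta=P[wf_1\Delta]+u\,\chi\cdot\Delta+P[\zeta^2f_2\Delta].\tag{17}$$

**2) Pointwise bounds.** Fix $x$ with $\|\phi(x)\|\le1/\mathsf r$. Both $f_1(x)$ and $f_2(x)$ are means of $n$ i.i.d. centered variables.

- For $f_1$, these are bounded by $\mathsf r^{-2}$ and have variance at most $\kappa\mathsf r^{-2}=n/(C_0\iota)$.
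- For $f_2$, both the bound and the variance are at most $v=1/(\kappa\mathsf r^2)$, and $v\iota/n=C_0\iota^2/(n\mathsf r^2)^2\le1$.

By Bernstein's inequality, with probability at least $1-4e^{-5\iota}$,

$$|f_1(x)|\le\frac C{\sqrt{C_0}},\qquad |f_2(x)|\le\vartheta:=\frac{C\sqrt{C_0}\,\iota}{n\mathsf r^2}.\tag{18}$$

Note that $\vartheta\le C/\sqrt{C_0}$. Also, $|f_2(x)|\le v\le n\vartheta$ always holds.

Let $U$ be the random set of inputs at which (18) fails. By Fubini's theorem and Markov's inequality, $P(U)\le\lambda/n$, except on an event of probability at most $4e^{-5\iota}n/\lambda\le\delta/4$.

**3) Putting things together.** Let $\Delta\in\Theta-\Theta$. Split the first term of (17) according to the sets $\{|\Delta|\le1\}$, $\{|\Delta|>1\}\setminus U$ and $\{|\Delta|>1\}\cap U$. Using $P[wf_1^2]\le S^2$ and (14),

$$|P[wf_1\Delta]|\le S\sqrt{24\varepsilon}+\frac{C\varepsilon}{\sqrt{C_0}}+S\|\Delta\|\sqrt{P(U)}\le CS\sqrt\varepsilon+\frac{C\varepsilon}{\sqrt{C_0}} .$$

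The second term is at most $\sqrt u\,S\|\Delta\|\le CS\sqrt{\varepsilon u/\lambda}$ in absolute value. For the third, $\zeta^2\le|\zeta|$ and (14) give

$$|P[\zeta^2f_2\Delta]|\le4(1+\varepsilon)\vartheta+n\vartheta\|\Delta\|P(U)\le C(1+\varepsilon)\vartheta\le C\vartheta+\frac{C\varepsilon}{\sqrt{C_0}} .$$

If $\|\boldsymbol\Gamma\|\le\kappa$, then $\Pi=0$ and the third term vanishes. Inserting (16) concludes. ∎

### D.3 Final result

**Proof of Theorem 4.** Fix $C_0$ so large that the terms $C\varepsilon/\sqrt{C_0}$ in Lemmas 7 and 8 sum to at most $\varepsilon/4$. Let $\varepsilon$ be the right-hand side of (4), without its last term if $n\mathsf r_u^2\ge C_0\iota\|\boldsymbol\Gamma_u\|$. For $C_1$ large enough, $\varepsilon\ge2\mathsf A_\lambda$, and the remaining terms of the two lemmas sum to less than $\varepsilon/4$. By Lemma 6, $\widehat\theta_\lambda\in\Theta$ with probability at least $1-\delta$. On this event, $\mathcal E(\widehat\theta_\lambda)\le\varepsilon$. ∎

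### D.4 Explicit rates

**Proof of Corollary 1.** Take $\delta=1/n$ and $u=\lambda^{1-\tau}$. Then $\iota\le C\log n$, and

$$\max\{\lambda^{-\mu},\ \lambda^{-s-q}\}=n/\log^4n .$$

Thus $n\mathsf r_\lambda^2\ge(\log^4n)/K\ge C_0\iota^3$ for large $n$. Since $u^{1-p}/\lambda=\lambda^{-q}$, the first two terms of (4) are at most $C\lambda^s$. For the last term there are two cases.

- If $\tau=(\mu-p)/(1+\mu-p)$, then $\mu(1-\tau)=q$. The last term is at most $C\lambda^{-q}(\log n)/n\le C\lambda^s$.
- If $\tau=(\mu-s)_+/(1+\mu)$, then
$$s+q-(\mu+p)(1-\tau)=s-\mu+\tau(1+\mu)\ge0 .$$
Hence $\|\boldsymbol\Gamma_u\|/\mathsf r_u^2\le K^2u^{-\mu-p}\le K^2n/\log^4n$, and the last term can be removed for large $n$.

In both cases, $\mathcal E(\widehat\theta_\lambda)\le C\lambda^s=C(n/\log^4n)^{-\gamma}$. ∎
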